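\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lECE}{\ell_2\textnormal{-ECE}}
\newcommand{\rk}{\mathrm{rankECE}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

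\title{How Much Miscalibration Can Be Certified?\\ A Sharp $n^{9/8}$ Comparison with rankECE for Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected calibration error (ECE) cannot be estimated without assumptions, but it can be bounded from below. Chatterjee and Barber recently introduced one such bound, the rankECE, and asked which kinds of miscalibration are visible in a finite sample. We show that rankECE itself limits what other methods can certify, for binary outcomes and nonatomic forecasts. Consider any calibration measure that lies below the squared ECE, can be estimated to accuracy $\ep$ from $n$ observations, and moves by at most $\ep$ when the forecasts are perturbed by at most $1/n$ without changing their order. At every distribution, such a measure is at most $4\ep$ above the rankECE for sample size $N$, provided that $n\ge C_\ep$ and $N\ge C_\ep n^{9/8}$. A similar bound holds for every distribution-free lower confidence bound, at some such perturbation of the given distribution. The exponent $9/8$ is sharp: a simple statistic built from first and second neighbors certifies miscalibration that rankECE misses at all sample sizes $o(n^{9/8})$. The constant $C_\ep$ depends only on $\ep$ and is not explicit.
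\end{abstract}

\section{Introduction}

Decisions based on a probabilistic classifier treat its outputs as probabilities. For a binary outcome $Y$ and a forecast $Z=f(X)\in[0,1]$, this is justified when the forecast is calibrated, meaning that $\E[Y\mid Z]=Z$. The standard way to quantify a failure of calibration is the squared expected calibration error
\begin{equation}\label{eq:ece}
\lECE=\E\Big[\big(\E[Y\mid Z]-Z\big)^2\Big].
\end{equation}
For continuous forecasts, no finite sample can show that \eqref{eq:ece} is small unless assumptions are made. A sample can, however, show that it is large. Assumption-free practice therefore relies on lower bounds for the ECE, and each of these overlooks some miscalibration. One would like to know how much of it a better method could have found.

\citet{CB} introduced a tuning-free lower bound, the $\rk$, and proved that it is essentially at least as large as every binned ECE with $o(n)$ interval bins. They ended by asking for a sharp description of the miscalibration that finite samples can reveal. We address this question for the task of certifying a fixed amount of calibration error. We compare $\rk$ with all valid procedures, including procedures designed for the distribution at hand, and we find the exact power of $n$ at which the comparison holds.

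\subsection{Background and Related Works}

\subsubsection{Hardness results for ECE}
The impossibility of distribution-free upper bounds on the ECE is developed in \citep{GPR,ABB,TCal}. It is an instance of one-sided inference in the sense of \citet{Donoho}. The usual proof hides the miscalibration on a support so large that no two observations collide, which leads to a threshold of order $n^2$ for the support size; see also \citet{LB}. Under smoothness assumptions, optimal tests and confidence intervals are given in \citep{TCal,Sun}. The hardness results exhibit unfavorable distributions. They do not say how much can be certified at a given one.

\subsubsection{Proxies for ECE}
Binned ECE is the most common lower bound \citep{KLM}. Cross-validated recalibration gives lower bounds in expectation \citep{VECE}. Other work seeks measures that can be estimated and that carry guarantees for decisions \citep{Ross,BHNU}, or that are equivalent to the distance from calibration \citep{BGHN}. The $\rk$ uses neighbors in the sorted sample, as does the rank correlation of \citet{SC}. More distant neighbors have been used to reduce the variance of such statistics \citep{LH,KR}. We will use them to increase the resolution. The closest earlier result is the comparison of $\rk$ with binned ECE in \citep[Theorem 4.1]{CB}. We are not aware of an earlier result that bounds general procedures, at every distribution, by one explicit measure.

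\subsubsection{Sources of the techniques}
The sorted labels form a random binary word. Its law is given by the pattern densities studied in \citep{HKP,Kenyon}, which are iterated integrals in the sense of \citet{Chen}. Matching expected iterated integrals with finitely many paths is the idea behind cubature on Wiener space \citep{LV}, and moment matching by duality is a classical route to statistical lower bounds \citep{LNS}. We also use the energy increment argument of regularity lemmas \citep{FK}, and the Ramsey-theoretic reduction to order-based algorithms of \citet{MSM}.

\subsection{Our Contributions}

All results concern binary outcomes and nonatomic forecasts. Write $\rk_N$ for the population $\rk$ at sample size $N$.

Our main result is that, for large $n$ and $N\ge C_\ep n^{9/8}$, no valid procedure using $n$ observations can reliably certify more than $\rk_N+\ep$ at all small order-preserving perturbations of a given distribution (Theorem~\ref{thm:main}). Consequently, $\rk_N$ dominates, up to an additive error, every testable measure that lies below the ECE and is stable under these perturbations (Corollary~\ref{cor:proxy}). The proof rests on a structural result. As far as the order of the data is concerned, every calibration curve is indistinguishable from a mixture of curves close to its own histogram with $O(n^{9/8})$ bins (Theorem~\ref{thm:smooth}).

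We then show that $9/8$ cannot be lowered. We give a new distribution-free lower confidence bound for the ECE that needs only a sort (Proposition~\ref{prop:twolag}). In the square wave example of \citep{CB}, it certifies a fraction $8/\pi^2$ of the ECE at all frequencies $o(n^{9/8})$, well beyond the frequency $n$ at which $\rk_n$ fails. At frequencies much larger than $n^{9/8}$, no fixed fraction can be certified uniformly over the perturbations (Theorem~\ref{thm:sharp}).

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:main} states the comparison with $\rk$, and Section~\ref{sec:sharp} shows that it is sharp. The proofs are in the appendix.

\section{Certifying Miscalibration}\label{sec:setup}

Let $\cP$ be the set of distributions of $(Z,Y)\in[0,1]\times\{0,1\}$ under which $Z$ is nonatomic. Given $P\in\cP$, let $F$ and $q$ be the distribution and quantile functions of $Z$. Then $U=F(Z)$ is uniform, $Z=q(U)$ almost surely, and $q$ is strictly increasing. Put $g(u)=\P(Y=1\mid U=u)$. Conversely, any strictly increasing $q$ and measurable $g$ from $(0,1)$ to $[0,1]$ define a distribution $P_{q,g}\in\cP$, and
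\[
\lECE(P_{q,g})=\|g-q\|_2^2 .
\]
For a function $h$ on $[0,1]$, let $h_K$ be obtained by averaging $h$ over each of $K$ equal subintervals. Thus $\|g_K-q_K\|_2^2$ is the binned ECE with $K$ bins of equal mass.

Given $n$ i.i.d.\ observations, let $\pi$ sort the forecasts and put $W_i=Y_{\pi(i)}-Z_{\pi(i)}$. Define
\begin{equation}\label{eq:lags}
\hat c_k=\frac1n\sum_{i=1}^{n-k}W_iW_{i+k},\qquad \rk_n(P)=\E_P[\hat c_1].
\end{equation}
We use the following facts from \citep[Propositions 2.1 and 3.1, Theorem 4.1]{CB}. For every $P\in\cP$ and $n\ge2$, we have $0\le\rk_n(P)\le\lECE(P)$. With probability at least $1-\alpha$, the statistic $\hat c_1$ is within $C\sqrt{\log(2/\alpha)/n}$ of $\rk_n(P)$, where $C$ is universal. Finally, for all $K\ge1$ and $N\ge2$,
\begin{equation}\label{eq:CB}
\|g_K-q_K\|_2^2\le\rk_N(P_{q,g})+\frac{4K}{N}.
\end{equation}

A possibly randomized statistic $\hat L$ of $n$ observations is a \emph{lower confidence bound at level $\alpha$} if $Q^n\big(\hat L\le\lECE(Q)\big)\ge1-\alpha$ for all $Q\in\cP$. Such a bound can be tailored to an arbitrarily fine oscillation by building its exact location into a test function. To rule out this kind of advance knowledge, we let the forecasts move slightly.

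\begin{definition}\label{def:distortion}
A distribution $P'=P_{q',g}$ is a \emph{distortion} of $P=P_{q,g}$, written $P'\sim_nP$, if $|q'-q|\le1/n$ almost everywhere.
\end{definition}

A distortion keeps the outcomes and the ranking of the forecasts, and moves each forecast by at most $1/n$. It changes $\lECE$, and $\rk_N$ for every $N$, by at most $2/n$.

\begin{definition}\label{def:cert}
Fix $\alpha\in(0,1/4]$. The \emph{certifiable error} $\cert_n(P)$ is the supremum of all $t$ for which some lower confidence bound $\hat L$ at level $\alpha$ satisfies $(P')^n(\hat L\ge t)\ge1/2$ for every $P'\sim_nP$.
\end{definition}

The procedure in this definition may be chosen with full knowledge of $P$. The corresponding notion for population measures is the following.

\begin{definition}\label{def:proxy}
A function $\Delta:\cP\to\R$ is an \emph{$(n,\ep)$-proxy} if it is
\begin{itemize}
\item[(i)] \emph{a lower bound:} $\Delta(P)\le\lECE(P)$ for all $P\in\cP$;
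\item[(ii)] \emph{testable:} some estimator $\hat\Delta$ satisfies $P^n(|\hat\Delta-\Delta(P)|\le\ep)\ge2/3$ for all $P\in\cP$;
\item[(iii)] \emph{stable:} $|\Delta(P')-\Delta(P)|\le\ep$ whenever $P'\sim_nP$.
\end{itemize}
\end{definition}

Condition (iii) asks the proxy to share a property of the ECE itself. Remark~\ref{rmk:necessary} shows that it cannot be dropped. The measure $\rk_n$ is an $(n,\ep)$-proxy once $n$ exceeds a constant multiple of $\ep^{-2}$.

\section{Comparing rankECE with Arbitrary Procedures}\label{sec:main}

\subsection{An upper bound at every distribution}

The following theorem is proved in Appendix~\ref{app:main}. It places no regularity condition on the calibration curve or on the procedure.

\begin{theorem}\label{thm:main}
For every $\ep\in(0,1)$ there is a constant $C_\ep$ such that the following holds for all $n\ge C_\ep$, all $N\ge C_\ep n^{9/8}$ and all $P\in\cP$.
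\begin{itemize}
\item[(a)] If $\hat L$ is a lower confidence bound at level $\alpha$ based on $n$ observations, then there is $P'\sim_nP$ with
\[
(P')^n\big(\hat L>\rk_N(P)+\ep\big)\le\alpha+\ep .
\]
\item[(b)] If $\hat T\in[-1,1]$ is a statistic of $n$ observations with $\E_Q[\hat T]\le\lECE(Q)$ for all $Q\in\cP$, then there is $P'\sim_nP$ with $\E_{P'}[\hat T]\le\rk_N(P)+\ep$.
\end{itemize}
If the statistic depends on the data only through the sorted and rounded list $(\lfloor nZ_{\pi(i)}\rfloor,Y_{\pi(i)})_{i\le n}$, then one can take $P'=P$.
\end{theorem}

As a first consequence, the certifiable error lies between two values of $\rk$.

\begin{corollary}\label{cor:cert}
Let $\ep<1/4$, $n\ge C_\ep$ and $N\ge C_\ep n^{9/8}$. Then, for every $P\in\cP$,
\[
\rk_n(P)-O(n^{-1/2})\ \le\ \cert_n(P)\ \le\ \rk_N(P)+\ep,
\]
where the implied constant depends only on $\alpha$.
\end{corollary}

So any amount of calibration error that is certifiable from $n$ observations can also be certified by $\rk$, up to a small additive loss, from $O(n^{9/8})$ observations. The second consequence extends \eqref{eq:CB} from binned ECE to all proxies.

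\begin{corollary}\label{cor:proxy}
Let $\ep<1/3$, $n\ge C_\ep$ and $N\ge C_\ep n^{9/8}$. Then every $(n,\ep)$-proxy $\Delta$ satisfies
\[
\Delta(P)\le\rk_N(P)+4\ep\qquad\text{for all }P\in\cP .
\]
\end{corollary}

\begin{remark}
For lower bounds on the $\ell_1$-ECE, which is $\|g-q\|_1$, Theorem~\ref{thm:main} holds with the binned error $\|g_N-q_N\|_1$ in place of $\rk_N(P)$. See the end of Appendix~\ref{app:main}.
\end{remark}

\subsection{What the order of the data reveals}

A \emph{cell partition} is a partition of $[0,1]$ into at most $2n$ intervals, called cells, each of positive length at most $1/n$. Given a sample $(U_i,Y_i)_{i\le n}$, record for each cell the binary word formed by the labels of its points, in increasing order of $U_i$. We call this the \emph{order data}, and write $\sO_g$ for its law. It contains the whole sorted sequence of labels, and it locates every observation to within $1/n$.

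\begin{theorem}\label{thm:smooth}
For every $\ep\in(0,1)$ there is a constant $C'_\ep$ with the following property. For every $n$, every cell partition and every measurable $g:[0,1]\to[0,1]$, there are an integer $K\in[n^{9/8},C'_\ep n^{9/8}]$ and a random function $\tilde g:[0,1]\to[0,1]$, drawn from a finite set, such that
\[
\|\tilde g-g_K\|_2^2\le\ep\ \text{ almost surely},\qquad \dTV\big(\sO_g,\ \E[\sO_{\tilde g}]\big)\le\ep .
\]
\end{theorem}

The proof is in Appendix~\ref{app:smooth}, and we outline here where the exponent comes from. Cut $[0,1]$ into $K$ blocks, each of which holds $\delta=n/K$ observations on average. If we simply average $g$ over the blocks, two observations in one block can notice the change, and the collision argument needs $K\gg n^2$. We instead replace $g$ on most blocks by a random, nearly constant function that gives the same law to every word of length \emph{at most four}. That this is possible, however fast $g$ oscillates, is the main step (Lemma~\ref{lem:flat}).

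A cell is then affected only if five observations share a block, which has probability $O(\delta^4)$. At $K\asymp n^{9/8}$ this still happens in about $\sqrt n$ cells, so a union bound does not suffice. But the resulting words also arise from five observations in different blocks. The squared Hellinger distance is therefore $O(\delta^8)$ per cell, and $n\delta^8$ is small exactly when $K\gg n^{9/8}$.

\section{Sharpness of the Exponent}\label{sec:sharp}

\subsection{A lower bound from two lags}

Extend the residual $r=g-q$ by zero to $\R$. Let $\kappa(t)=\frac n2e^{-n|t|}$, and define
\begin{equation}\label{eq:ab}
a(P)=\langle r,\kappa*r\rangle,\qquad b(P)=\|\kappa*r\|_2^2 ,
\end{equation}
with inner product and norm in $L^2(\R)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
a(P)^2\le\lECE(P)\cdot b(P).
\end{equation}
Both quantities can be estimated from \eqref{eq:lags}. Put
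\[
\hat a=\hat c_1,\qquad \hat b=\frac{(\hat c_1+\hat c_2)_+}{2},\qquad s_\alpha=\frac{4+\sqrt{32\log(4/\alpha)}}{\sqrt n}.
\]

\begin{proposition}\label{prop:twolag}
Let $n\ge3$ and $\alpha,\ep\in(0,1)$.
\begin{itemize}
\item[(a)] For every $P\in\cP$, with probability at least $1-\alpha$, both $|\hat a-a(P)|$ and $|\hat b-b(P)|$ are at most $s_\alpha$. Hence
\[
\hat L_2=\frac{(\hat a-s_\alpha)_+^2}{\hat b+s_\alpha}
\]
is a lower confidence bound at level $\alpha$.
\item[(b)] Let $\nu=3s_{1/3}/\ep$. Then $\Delta_n=a^2/(b+\nu)$ is an $(n,\ep)$-proxy, and $\Delta_n\ge\rk_n-\nu-4/\sqrt n$.
\end{itemize}
\end{proposition}

Thus $\Delta_n$ is never much smaller than $\rk_n$. It can be much larger. A residual of frequency $m\gg n$ leaves only a trace of order $(n/m)^2$ in $a$, which a small and slowly varying residual could also produce. The value of $b$, of order $(n/m)^4$, rules out that explanation, provided that it exceeds the noise level $n^{-1/2}$.

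\subsection{The square wave}

Fix $c\in(0,1/2)$. For an integer $m\ge1$, let $P_m$ be the distribution of \citep[Example 4.1]{CB}:
\[
q(u)=c+(1-2c)u,\qquad g(u)=q(u)+c\operatorname{sign}\big(\sin(2\pi mu)\big).
\]
Then $\lECE(P_m)=c^2$, and \citep[Lemma C.2]{CB} shows that, for $N\ge2$,
\begin{equation}\label{eq:wave}
\rk_N(P_m)\le\frac{c^2N^2}{2m^2}.
\end{equation}
The next result is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Fix $c\in(0,1/2)$, $\alpha\in(0,1/4]$ and $\ep\in(0,1)$, and let $m=m_n$.
\begin{itemize}
\item[(a)] If $m/n^{9/8}\to0$, then $\hat L_2\ge8c^2/\pi^2-o_P(1)$ uniformly over $P'\sim_nP_m$. Moreover, $\cert_n(P_m)$ and $\Delta_n(P_m)$ are both at least $8c^2/\pi^2-o(1)$.
\item[(b)] If $m/n^{9/8}\to\infty$, then $\cert_n(P_m)\to0$.
\item[(c)] For every sequence $2\le N=o(n^{9/8})$, there is a sequence $m$ as in \textnormal{(a)} with $\rk_N(P_m)\to0$.
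\end{itemize}
\end{theorem}

By (a) and (c), for small $\ep$, the sample size $n^{9/8}$ in Theorem~\ref{thm:main}(a) and its corollaries cannot be replaced by any sequence of smaller order.

\begin{remark}\label{rmk:invariant}
The exponent does not depend on our choice of $1/n$ in Definition~\ref{def:distortion}. Allowing larger distortions only weakens the conclusion of Theorem~\ref{thm:main}. In the other direction, Appendix~\ref{app:invariant} gives a proxy that is unchanged by \emph{every} strictly increasing transformation of the forecasts, and that is still at least $8c^2/\pi^2-o(1)$ at $P_m$ for $n\ll m\ll n^{9/8}$.
\end{remark}

\begin{remark}\label{rmk:necessary}
Without stability, Corollary~\ref{cor:proxy} fails for every $N$. Let $\chi_m(z)\in\{-1,0,1\}$ be the sign of the residual of $P_m$ at the forecast value $z\in[c,1-c]$, and zero for other $z$. The measure $\big(\E[(Y-Z)\chi_m(Z)]\big)^2$ lies below the ECE and is testable from $O(\ep^{-2})$ observations, whatever the value of $m$. It equals $c^2$ at $P_m$, while \eqref{eq:wave} tends to zero as $m\to\infty$.
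\end{remark}

\begin{remark}
Certifying is harder than rejecting perfect calibration. Suppose that $n^{9/8}\ll m\ll n^{5/4}$. Formula \eqref{eq:fourier} below gives $a\gg n^{-1/2}$ at every distortion of $P_m$, so the test that rejects when $\hat c_1>s_\alpha$ has power tending to one. Yet $\cert_n(P_m)\to0$. The data show that the forecaster is miscalibrated, but cannot show that its error, which equals $c^2$, exceeds any fixed positive number.
\end{remark}

\section{Discussion}

We have shown that, for binary outcomes, $\rk$ at sample size $C_\ep n^{9/8}$ bounds what any stable method can certify from $n$ observations, up to an additive error, and that this sample size is of the right order. The statement holds at each nonatomic distribution separately and involves no smoothness class.

Three questions remain open. First, $C_\ep$ comes from a compactness argument and a search over scales, so our upper bound is not a usable numerical bound. It also says nothing about calibration errors that decay polynomially in $n$. We do not know whether $C_\ep$ can be taken polynomial in $1/\ep$. Second, Corollary~\ref{cor:cert} brackets $\cert_n(P)$ but does not compute it. Third, Lemma~\ref{lem:words} is specific to two outcomes. With three or more outcomes, further terms appear already for words of length two, and we expect a different exponent.

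\appendix

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

We first work on a single block, rescaled to $[0,1]$. Integrals without limits are over $[0,1]$.

\subsection{Words of length at most four}

For $h:[0,1]\to[0,1]$ and a word $w\in\{0,1\}^\ell$, define
\[
\sigma_w(h)=\int_{0<t_1<\dots<t_\ell<1}\ \prod_{i=1}^\ell h(t_i)^{w_i}\big(1-h(t_i)\big)^{1-w_i}\,dt_1\cdots dt_\ell .
\]
If $\ell$ uniform points receive labels with mean function $h$, their sorted labels spell $w$ with probability $\ell!\,\sigma_w(h)$.

Let $\cR(p)$ be the set of Lipschitz functions $R$ on $[0,1]$ with $R(0)=R(1)=0$ and $-p\le R'\le1-p$ almost everywhere. The functions $h$ with mean $p$ correspond to the elements of $\cR(p)$ through $h=p+R'$. Put
\[
v(R)=\Big(\int tR,\ \int t^2R,\ \int R^2,\ \int tR^2,\ \int R^3\Big)\in\R^5 .
\]

\begin{lemma}\label{lem:words}
If $w$ has length at most four, then $\sigma_w(p+R')$ is an affine function of $v(R)$, with coefficients that depend only on $w$, $p$ and $\int R$.
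\end{lemma}

\begin{proof}
Substitute $h=p+R'$, expand the product, and integrate out the variables that carry no factor $R'$. Apart from a constant, this gives a linear combination, with coefficients depending only on $w$ and $p$, of integrals
\[
\int_{t_1<\dots<t_j}\mathsf m(t_1,\dots,t_j)\,dR(t_1)\cdots dR(t_j),
\]
where $1\le j\le4$ and $\mathsf m$ is a monomial of degree at most $4-j$.

Suppose that $\mathsf m=t_i^k$ with $k\ge0$. Since $R(0)=R(1)=0$, integrating out the other variables gives
\[
\frac{(-1)^{j-i}}{(i-1)!\,(j-i)!}\int t^kR^{j-1}\,dR .
\]
This vanishes if $k=0$. Otherwise, integration by parts turns it into a multiple of $\int t^{k-1}R^j$. As $k+j\le4$, the last integral is $\int R$ or a coordinate of $v(R)$.

The only remaining case is $j=2$ and $\mathsf m=t_1t_2$. By symmetry, the integral is then $\frac12(\int t\,dR)^2=\frac12(\int R)^2$.
\end{proof}

\subsection{Flattening a block}

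\begin{lemma}\label{lem:flat}
For every $\ep\in(0,1/2)$ there is $\eta>0$ with the following property. Let $p\in[\ep,1-\ep]$, and let $R\in\cR(p)$ satisfy $\|R\|_\infty\le\eta$. Then there is a random function $\tilde h:[0,1]\to[0,1]$, drawn from a set of at most six functions, such that $\int(\tilde h-p)^2\le\ep$ almost surely and
\[
\E[\sigma_w(\tilde h)]=\sigma_w(p+R')\qquad\text{for all words $w$ of length at most four.}
\]
\end{lemma}

\begin{proof}
Define
\[
\cA=\Big\{\tilde R\in\cR(p):\ \int\tilde R=\int R,\ \ \int(\tilde R')^2\le\ep\Big\}.
\]
By Lemma~\ref{lem:words} and Carath\'eodory's theorem, it suffices to show that $v(R)$ lies in the convex hull of $v(\cA)$.

Every $\tilde R$ that vanishes at $0$ and $1$, has $\int\tilde R=\int R$ and satisfies $|\tilde R'|\le\ep$ belongs to $\cA$. In particular, $\cA$ contains $6t(1-t)\int R$ when $\eta\le\ep/6$. The set $\cA$ is compact in the uniform norm, by the Arzel\`a--Ascoli theorem and lower semicontinuity of $\int(\tilde R')^2$. Hence the convex hull of $v(\cA)$ is compact.

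Suppose that no $\eta$ works. Then there are $\eta_k\to0$ and counterexamples $(p_k,R_k)$ with $\|R_k\|_\infty\le\eta_k$ and associated sets $\cA_k$. Separating $v(R_k)$ from the convex hull gives polynomials
\[
\Phi_k(t,y)=\beta_{1,k}(t)\,y+\beta_{2,k}(t)\,y^2+\beta_{3,k}\,y^3,
\]
with $\beta_{1,k}\in\operatorname{span}(t,t^2)$, $\beta_{2,k}\in\operatorname{span}(1,t)$ and $\beta_{3,k}\in\R$, such that
\begin{equation}\label{eq:sep}
\int\Phi_k(t,\tilde R(t))\,dt<\int\Phi_k(t,R_k(t))\,dt\qquad\text{for all }\tilde R\in\cA_k .
\end{equation}
Normalize so that the absolute values of the five coefficients sum to one. Passing to a subsequence, $\beta_{i,k}\to\beta_i$, where the limits are not all zero.

\paragraph{Step 1: the limit is concave near $y=0$.}
Let $\varphi$ be smooth and compactly supported in $(0,1)$, with $\int\varphi=0$. If $|x|$ is small, then $6t(1-t)\int R_k+x\varphi$ lies in $\cA_k$ for all large $k$. Taking the limit in \eqref{eq:sep} gives
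\[
x\int\beta_1\varphi+x^2\int\beta_2\varphi^2+x^3\beta_3\int\varphi^3\le0\qquad\text{for all small }|x| .
\]
Thus $\int\beta_1\varphi=0$ for all such $\varphi$. So $\beta_1$ is constant, and $\beta_1(0)=0$ gives $\beta_1=0$. Next, $\int\beta_2\varphi^2\le0$ for all such $\varphi$, so $\beta_2\le0$ on $[0,1]$. If $\beta_2$ vanished identically, we would have $\beta_3\ne0$ and $\int\varphi^3=0$ for all such $\varphi$, which is false. Since $\beta_2$ is affine, it is strictly negative on $(0,1)$.

\paragraph{Step 2: a smooth curve of maximizers.}
Let $\theta=\ep/5$, $I=[\theta,1-\theta]$ and $I_0=[2\theta,1-2\theta]$. From now on $k$ is large. There is $\rho\in(0,1]$, independent of $k$, with $\beta_{2,k}\le-\rho$ on $I$. Hence
\begin{equation}\label{eq:concave}
\partial_y^2\Phi_k(t,y)\le-\rho\qquad\text{for }t\in I,\ |y|\le\rho/6 .
\end{equation}
Put $\lambda_k=\|\beta_{1,k}\|_\infty+5\eta_k$, which tends to zero. We have $\partial_y\Phi_k(t,0)=\beta_{1,k}(t)$. So for $|\lambda|\le\lambda_k$ and $t\in I$, the equation $\partial_y\Phi_k(t,y)=\lambda$ has a unique solution $y_\lambda(t)$ in $(-\rho/6,\rho/6)$. By the implicit function theorem it is smooth in $(t,\lambda)$, and
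\[
|y_\lambda|\le\frac{2\lambda_k}{\rho},\qquad |y_\lambda'|\le\frac{\|\beta_{1,k}'\|_\infty+2|y_\lambda|}{\rho}.
\]
Both bounds tend to zero uniformly. Also, $|\partial_y\Phi_k(t,y)|\le\lambda_k$ whenever $|y|\le\eta_k$. Together with \eqref{eq:concave}, this gives
\begin{equation}\label{eq:extreme}
y_{\lambda_k}\le-\eta_k\le R_k\le\eta_k\le y_{-\lambda_k}\qquad\text{on }I .
\end{equation}

\paragraph{Step 3: moving $R_k$ toward this curve.}
Let $d(t)=\frac\ep2\operatorname{dist}(t,I_0)$. Outside $I$, put $\tilde R_\lambda=R_k$. For $t\in I$, let $\tilde R_\lambda(t)$ be the point of $[y_\lambda(t)-d(t),\,y_\lambda(t)+d(t)]$ closest to $R_k(t)$.

At the endpoints of $I$ we have $d=\ep\theta/2\ge|R_k-y_\lambda|$, so $\tilde R_\lambda$ is continuous, and hence Lipschitz. Almost everywhere, its derivative equals $R_k'$ or one of $y_\lambda'\pm d'$. The latter are at most $\ep$ in absolute value, so $\tilde R_\lambda\in\cR(p_k)$. Since $\tilde R_\lambda=y_\lambda$ on $I_0$,
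\[
\int(\tilde R_\lambda')^2\le4\theta+\|y_\lambda'\|_\infty^2\le\ep .
\]

For $t\in I$, the value $\tilde R_\lambda(t)$ lies between $R_k(t)$ and $y_\lambda(t)$. By \eqref{eq:extreme}, we have $\tilde R_{\lambda_k}\le R_k\le\tilde R_{-\lambda_k}$. By continuity in $\lambda$, we can therefore choose $\lambda$ with $\int\tilde R_\lambda=\int R_k$. For this choice, $\tilde R_\lambda\in\cA_k$.

Finally, for $t\in I$, the function $y\mapsto\Phi_k(t,y)-\lambda y$ is concave on $[-\rho/6,\rho/6]$ and is maximized at $y_\lambda(t)$. Hence, for all $t\in[0,1]$,
\[
\Phi_k(t,\tilde R_\lambda(t))-\lambda\tilde R_\lambda(t)\ \ge\ \Phi_k(t,R_k(t))-\lambda R_k(t).
\]
Integrating this inequality contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Construction of $\tilde g$}

Fix $\ep\in(0,1/2)$. We prove the theorem with $5\ep$ in place of $\ep$, which suffices. Take $\eta$ from Lemma~\ref{lem:flat}, and let $A\ge2/\ep$ be a constant to be chosen below in terms of $\ep$. Put $L=\lceil2/\eta\rceil$ and $K_j=\lceil An^{9/8}\rceil L^j$.

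The increments $g_{K_{j+1}}-g_{K_j}$ are orthogonal, so their squared norms sum to at most one. Hence there is $j\le4/(\ep\eta^2)$ such that $K=K_j$ satisfies
\begin{equation}\label{eq:increment}
\|g_{KL}-g_K\|_2^2\le\ep\eta^2/4 .
\end{equation}
The ratio $K/n^{9/8}$ is at least $A$, and is bounded above in terms of $\ep$ and $A$. Put $\delta=n/K$.

Call the $K$ equal subintervals of $[0,1]$ \emph{blocks}. After rescaling a block $B$ to $[0,1]$, write $g=p_B+R_B'$ with $R_B\in\cR(p_B)$. Let $e_B$ be the average of $|g_{KL}-g_K|$ over $B$. At multiples of $1/L$ we have $|R_B|\le e_B$. Since $R_B$ is $1$-Lipschitz, $\|R_B\|_\infty\le e_B+\eta/2$.

Call $B$ \emph{good} if $p_B\in[\ep,1-\ep]$, $e_B\le\eta/2$, and the interior of $B$ lies in one cell. Call $B$ \emph{active} if it is good and its cell contains at least $\ep/\delta$ good blocks. On each active block, independently, let $\tilde g$ be the rescaled random function given by Lemma~\ref{lem:flat}. Elsewhere put $\tilde g=g$.

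On an active block, the average of $(\tilde g-g_K)^2$ is at most $\ep$. The same holds on a block with $p_B\notin[\ep,1-\ep]$, because a $[0,1]$-valued function with mean $p_B$ has variance at most $p_B(1-p_B)$. The remaining blocks are of three kinds.
\begin{itemize}
\item Blocks with $e_B>\eta/2$ have total length at most $\ep$, by \eqref{eq:increment} and Markov's inequality.
\item Blocks whose interior meets two cells have total length at most $2n/K\le\ep$.
\item Good blocks that are not active have total length at most $2n\cdot(\ep/\delta)/K=2\ep$.
\end{itemize}
Therefore $\|\tilde g-g_K\|_2^2\le5\ep$ almost surely.

\subsection{Comparison of the order data}

We first let the sample size be Poisson with mean $n$. The words in different cells are then independent, both under $g$ and under the mixture over $\tilde g$. In a cell without active blocks the two laws agree.

Fix a cell $S$ with $J\ge1$ active blocks, so that $\ep/\delta\le J\le1/\delta$. The number of points in $S$ is Poisson with mean $\mu=n|S|\le1$, and each block receives $\delta$ points on average. Let $\mathsf p(w)$ and $\tilde{\mathsf p}(w)$ be the probabilities that $S$ spells $w$ in the two models. Put $D_\ell=\sum_{|w|=\ell}|\mathsf p(w)-\tilde{\mathsf p}(w)|$.

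Condition on the numbers of points in the active blocks of $S$ and in the intervals that make up the rest of $S$. These counts have the same law in both models. Given the counts, the subwords are independent. By Lemma~\ref{lem:flat}, their laws agree in the two models unless some active block holds at least five points. Thus $D_\ell=0$ for $\ell\le4$. For $\ell\ge5$, a union bound over sets of five points gives
\begin{equation}\label{eq:Dl}
D_\ell\le2\,e^{-\mu}\frac{\mu^\ell}{\ell!}\binom\ell5J\Big(\frac\delta\mu\Big)^5\le\frac{\delta^4}{(\ell-5)!}.
\end{equation}

A word $w$ of length $5\le\ell\le J$ can also arise from one point in each of $\ell$ distinct active blocks, with no other points in $S$. Since $p_B\in[\ep,1-\ep]$ on these blocks,
\begin{equation}\label{eq:lower}
\mathsf p(w)\ge e^{-\mu}\binom J\ell(\ep\delta)^\ell\ge e^{-1}\Big(\frac{\ep^2}{\ell}\Big)^\ell .
\end{equation}
For $\ell\le J$, we use \eqref{eq:lower} and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$. For $\ell>J$, we use $(\sqrt x-\sqrt y)^2\le|x-y|$ and $1\le(\ell\delta/\ep)^4$. With \eqref{eq:Dl}, this gives
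\[
\sum_w\Big(\sqrt{\mathsf p(w)}-\sqrt{\tilde{\mathsf p}(w)}\Big)^2\le\delta^8\sum_{\ell\ge5}\left[\frac{e\,(\ell/\ep^2)^\ell}{((\ell-5)!)^2}+\frac{(\ell/\ep)^4}{(\ell-5)!}\right]=:\Gamma_\ep\,\delta^8,
\]
where $\Gamma_\ep<\infty$. The squared Hellinger distance is subadditive over the at most $2n$ independent cells. So the total variation distance between the two Poisson models is at most
\[
\sqrt{2n\Gamma_\ep\delta^8}=\sqrt{2\Gamma_\ep\,n^9/K^8}\le\sqrt{2\Gamma_\ep}\,A^{-4}.
\]

It remains to return to a fixed sample size. A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. On that event, delete letters from the order data uniformly at random until $n$ remain. This produces the laws $\sO_g$ and $\E[\sO_{\tilde g}]$ respectively, and the event has the same probability in both models. Hence
\[
\dTV\big(\sO_g,\E[\sO_{\tilde g}]\big)\le2\sqrt{2\Gamma_\ep}\,A^{-4},
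\]
which is at most $\ep$ when $A$ is large enough in terms of $\ep$. \qed

\section{Proof of Theorem \ref{thm:main} and its corollaries}\label{app:main}

\subsection{Reduction to the order data}

The next lemma shows that, after a suitable distortion, a given statistic learns almost nothing beyond the order data.

\begin{lemma}\label{lem:ramsey}
Let $q$ be strictly increasing, and fix a cell partition such that $q$ varies by at most $1/n$ on the interior of each cell. Let $\phi$ be a measurable $[0,1]$-valued function of $n$ observations, let $\mathcal G$ be a finite set of measurable functions from $[0,1]$ to $[0,1]$, and let $\gamma>0$. Then there are a strictly increasing $q'$, with $|q'-q|\le1/n$ almost everywhere, and a $[0,1]$-valued function $\phi_0$ of the order data, such that
\[
\big|\E_{P_{q',h}}[\phi]-\E_{\sO_h}[\phi_0]\big|\le\gamma\qquad\text{for all }h\in\mathcal G .
\]
\end{lemma}

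\begin{proof}
The observations are i.i.d., so we may assume that $\phi$ is symmetric. Number the cells $S_1,S_2,\dots$ from left to right. Let $V_j$ be the open interval between the infimum and the supremum of $q$ on the interior of $S_j$. These intervals are nonempty, disjoint and increasing, and have length at most $1/n$. Inside $V_j$, choose an infinite increasing sequence of disjoint closed intervals $I_{j,1},I_{j,2},\dots$ of positive length.

A value of the order data is a list $\omega=((j_1,y_1),\dots,(j_n,y_n))$ of cells and labels with $j_1\le\dots\le j_n$. There are finitely many such lists. For integers $k_1<\dots<k_n$, put
\[
\psi_\omega(k_1,\dots,k_n)=\E\big[\phi\big((\zeta_1,y_1),\dots,(\zeta_n,y_n)\big)\big],
\]
where the $\zeta_i$ are independent and $\zeta_i$ is uniform on $I_{j_i,k_i}$. Color the set $\{k_1,\dots,k_n\}$ by the vector $(\lfloor2\psi_\omega/\gamma\rfloor)_\omega$. By Ramsey's theorem, there is an infinite sequence $k_1^*<k_2^*<\cdots$ all of whose $n$-element subsets have the same color. Define $\phi_0(\omega)=\psi_\omega(k_1^*,\dots,k_n^*)$.

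Cut each cell into $M$ equal pieces, and number all the pieces from left to right. If the $i$th piece lies in $S_j$, let $q'$ map it increasingly and affinely onto $I_{j,k_i^*}$, up to endpoints. Then $q'$ is strictly increasing and $|q'-q|\le1/n$ almost everywhere.

For $h\in\mathcal G$, let $\bar h$ be the average of $h$ over each piece, and draw a sample from $P_{q',\bar h}$. With probability at least $1-n^2/M$, the points fall in distinct pieces. Given these pieces and the labels, the forecasts are independent and uniform on the corresponding intervals. The conditional mean of $\phi$ is therefore within $\gamma/2$ of $\phi_0(\omega)$. Replacing $\bar h$ by $h$ changes the law of the sample by at most $n\|h-\bar h\|_1$ in total variation. Thus
\[
\big|\E_{P_{q',h}}[\phi]-\E_{\sO_h}[\phi_0]\big|\le\frac\gamma2+\frac{n^2}{M}+2n\|h-\bar h\|_1 .
\]
The last two terms tend to zero as $M\to\infty$. Since $\mathcal G$ is finite, one value of $M$ works for all $h\in\mathcal G$.
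\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\gamma=\ep/15$ and $C_\ep=\max\{\gamma^{-2},\,4C'_{\gamma^2}/\gamma\}$. Write $P=P_{q,g}$. Form a cell partition by cutting $[0,1]$ at the points $k/n$ and $F(k/n)$, for $1\le k<n$. Then $\lfloor nq\rfloor$ is constant on the interior of each cell. Take $K$ and $\tilde g$ from Theorem~\ref{thm:smooth}, applied with $\gamma^2$ in place of $\ep$.

Since $q$ is monotone with values in $[0,1]$, we have $\|q-q_K\|_2^2\le1/K\le\gamma^2$. So for every strictly increasing $q'$ with $|q'-q|\le1/n$, and every realization of $\tilde g$,
\begin{equation}\label{eq:triangle}
\|\tilde g-q'\|_2\le\|g_K-q_K\|_2+\|\tilde g-g_K\|_2+\|q_K-q\|_2+\|q-q'\|_2\le\|g_K-q_K\|_2+3\gamma .
\end{equation}
Squaring, and using \eqref{eq:CB} with $4K/N\le\gamma$, we obtain
\begin{equation}\label{eq:small}
\lECE(P_{q',\tilde g})\le\|g_K-q_K\|_2^2+7\gamma\le\rk_N(P)+8\gamma .
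\end{equation}

Let $\phi$ be any measurable $[0,1]$-valued function of the sample. Apply Lemma~\ref{lem:ramsey}, with $\mathcal G$ consisting of $g$ and the possible realizations of $\tilde g$, and put $P'=P_{q',g}$. Using the lemma twice and Theorem~\ref{thm:smooth} once,
\begin{equation}\label{eq:transfer}
\E_{P'}[\phi]\le\E\big[\E_{P_{q',\tilde g}}[\phi]\big]+3\gamma ,
\end{equation}
where the outer expectation is over $\tilde g$.

For part (a), let $\phi$ be the conditional probability, given the sample, that $\hat L>\rk_N(P)+\ep$. By \eqref{eq:small} and the validity of $\hat L$, the inner expectation in \eqref{eq:transfer} is at most $\alpha$. Hence $\E_{P'}[\phi]\le\alpha+\ep$.

For part (b), let $\phi$ be the conditional mean of $(1+\hat T)/2$ given the sample. Then \eqref{eq:small} and \eqref{eq:transfer} give $\E_{P'}[\hat T]\le\rk_N(P)+14\gamma$.

Finally, suppose that the statistic depends only on the sorted and rounded list. With $q'=q$, this list is almost surely a function of the order data. So \eqref{eq:transfer} holds with $P'=P$, and Lemma~\ref{lem:ramsey} is not needed. \qed

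\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
The upper bound follows from Theorem~\ref{thm:main}(a), since $\alpha+\ep<1/2$. For the lower bound, take $\hat L=\hat c_1-C\sqrt{\log(2/\alpha)/n}$. By the facts quoted in Section~\ref{sec:setup}, this is a lower confidence bound. Under any $P'\sim_nP$, with probability at least $1-\alpha$, it is at least $\rk_n(P)-2/n-2C\sqrt{\log(2/\alpha)/n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proxy}]
The statistic $\hat L=\hat\Delta-\ep$ is a lower confidence bound at level $1/3$. Take $P'$ from Theorem~\ref{thm:main}(a). Under $P'$, the event $\hat L\le\rk_N(P)+\ep$ has probability greater than $1/3$, and the event $\hat L\ge\Delta(P')-2\ep$ has probability at least $2/3$. These events must intersect. Hence $\Delta(P)\le\Delta(P')+\ep\le\rk_N(P)+4\ep$.
\end{proof}

For the $\ell_1$-ECE, use $L^1$ norms in \eqref{eq:triangle}, and replace \eqref{eq:CB} by $\|r_K\|_1\le\|r_N\|_1+K/N$, where $r=g-q$. To check this inequality, let $\chi\in\{-1,1\}$ be the sign of $r_K$. Then $\|r_K\|_1=\int r\chi\le\int r_N\chi_N+\|\chi-\chi_N\|_1$. The function $\chi$ is nonconstant on at most $K$ of the $N$ intervals, and each of these contributes at most $1/N$ to the last norm.

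\section{Proofs of results from Section \ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Proposition \ref{prop:twolag}}

Suppose first that the sample size $M$ is Poisson with mean $n$, and compute the sums in \eqref{eq:lags} from all $M$ points, still dividing by $n$. Two points $u<v$ are $k$ places apart in the sorted sample exactly when $k-1$ points lie between them. By the Mecke formula for Poisson processes,
\begin{equation}\label{eq:mecke}
\E[\hat c_k]=n\iint_{u<v}r(u)r(v)\,\frac{(n(v-u))^{k-1}}{(k-1)!}\,e^{-n(v-u)}\,du\,dv .
\end{equation}
Since $(\kappa*\kappa)(t)=\frac n4(1+n|t|)e^{-n|t|}$, in this model $\E[\hat c_1]=a$ and $\E[(\hat c_1+\hat c_2)/2]=b$.

Inserting or deleting one observation changes $n\hat c_1$ by at most $3$ and $n\hat c_2$ by at most $5$. As $\E|M-n|\le\sqrt n$, for a fixed sample size $n$ the means of $\hat c_1$ and $(\hat c_1+\hat c_2)/2$ are within $4/\sqrt n$ of $a$ and $b$. Replacing one observation changes either statistic by at most $8/n$. By McDiarmid's inequality, each deviates from its mean by more than $x$ with probability at most $2e^{-nx^2/32}$. Taking a positive part cannot increase the distance to $b\ge0$. This proves the first claim in (a). On the event in that claim, \eqref{eq:CS} gives
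\[
(\hat a-s_\alpha)_+^2\le a^2\le\lECE\cdot b\le\lECE\cdot(\hat b+s_\alpha),
\]
which proves the second claim.

For (b), the Fourier transform of $\kappa$ is $(1+\xi^2/n^2)^{-1}\in(0,1]$, so $0\le b\le a\le1$. By \eqref{eq:CS}, $\Delta_n\le\lECE\le1$. Also,
\[
\Delta_n\ge\frac{a^2}{a+\nu}\ge a-\nu\ge\rk_n-\nu-\frac4{\sqrt n}.
\]
Now suppose that $|a'|\le1$, $b'\ge0$, and $|a'-a|,|b'-b|\le s_{1/3}$. Then
\[
\left|\frac{a'^2}{b'+\nu}-\frac{a^2}{b+\nu}\right|\le\frac{|a'^2-a^2|+\Delta_n|b'-b|}{b'+\nu}\le\frac{3s_{1/3}}{\nu}=\ep .
\]
Taking $(a',b')=(\hat a,\hat b)$ proves testability. A distortion changes $r$ by at most $1/n$ in $L^2$. It therefore changes $a$ and $b$ by at most $2/n\le s_{1/3}$, which proves stability. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $r$ be the residual of $P_m$, extended by zero, and let $r^\circ$ be its periodic extension. For $u\in[0,1]$, we have $|\kappa*r-\kappa*r^\circ|(u)\le\frac12(e^{-nu}+e^{-n(1-u)})$. Outside $[0,1]$, we have $|\kappa*r|(u)\le\frac12e^{-n\operatorname{dist}(u,[0,1])}$. So, up to errors $O(1/n)$, we can compute $a$ and $b$ by integrating the periodic functions over $[0,1]$. Use the Fourier series $r^\circ(u)=\sum_{k\text{ odd}}\frac{4c}{\pi k}\sin(2\pi kmu)$, and put
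\[
\mu_k=\frac{8c^2}{\pi^2k^2},\qquad x_k=\frac1{1+(2\pi km/n)^2},\qquad a_0=\sum_{k\text{ odd}}\mu_kx_k,\qquad b_0=\sum_{k\text{ odd}}\mu_kx_k^2 .
\]
Then, uniformly in $m$ and over $P'\sim_nP_m$,
\begin{equation}\label{eq:fourier}
a(P')=a_0+O(1/n),\qquad b(P')=b_0+O(1/n).
\end{equation}
Since $x_k\le x_1\le1$, we have $b_0\le x_1a_0$ and $a_0\ge\mu_1x_1$. Therefore
\[
\frac{a_0^2}{b_0}\ge\frac{a_0}{x_1}\ge\mu_1=\frac{8c^2}{\pi^2},\qquad a_0\ge b_0\ge\mu_1x_1^2 .
\]

(a) If $m=o(n^{9/8})$, then $\sqrt n\,x_1^2\to\infty$. So $s_\alpha$, $\nu$, the errors in \eqref{eq:fourier}, and the $O_P(n^{-1/2})$ estimation errors of Proposition~\ref{prop:twolag}(a) are all negligible compared with $a_0$ and $b_0$. Thus $\Delta_n(P_m)=(1+o(1))a_0^2/b_0$, and $\hat L_2=(1+o_P(1))a_0^2/b_0$ uniformly over distortions. The bound on $\cert_n(P_m)$ follows, because $\hat L_2$ is a lower confidence bound.

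(b) Fix $\ep'\in(0,1/4)$, and put $N=\lceil C_{\ep'}n^{9/8}\rceil$. By Corollary~\ref{cor:cert} and \eqref{eq:wave}, we have $\limsup_n\cert_n(P_m)\le\ep'$. Since $\ep'$ is arbitrary and $\cert_n\ge0$, the claim follows.

(c) Take $m=\lceil(Nn^{9/8})^{1/2}\rceil$. Then $m=o(n^{9/8})$ and $N/m\to0$, so \eqref{eq:wave} applies. \qed

\subsection{Justification of Remark \ref{rmk:invariant}}\label{app:invariant}

Let $T$ be convolution with $\kappa$, and put $D=T-T^2$. Extend $g$ and $q$ by zero, and define $\tilde a=\langle g,Dg\rangle$ and $\tilde b=\|Dg\|_2^2$. The kernel of $T^k$ is $ne^{-n|t|}$ times a polynomial of degree $k-1$ in $n|t|$. Apply \eqref{eq:mecke} and the bounded difference argument that follows it, with the labels in place of the residuals. This shows that $\tilde a$ and $\tilde b$ are estimated to within $O_P(n^{-1/2})$, uniformly over $\cP$, by fixed linear combinations of the lag statistics of orders one to four.

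The extension of $q$ has total variation at most $2$, and $\int_\R|t|\kappa(t)\,dt=1/n$. Hence $\|Dq\|_1\le\|q-Tq\|_1\le2/n$, and
\[
\tilde a-\frac2n\le\langle g-q,Dg\rangle\le\sqrt{\lECE\cdot\tilde b}.
\]
As in Proposition~\ref{prop:twolag}, the measure $(\tilde a-2/n)_+^2/(\tilde b+\tilde\nu)$ is therefore an $(n,\ep)$-proxy when $\tilde\nu$ is a large enough multiple of $1/(\ep\sqrt n)$. It depends on $g$ alone, so it is invariant under all strictly increasing transformations of the forecasts.

At $P_m$, the bound on $\|Dq\|_1$ shows that $\tilde a$ and $\tilde b$ satisfy \eqref{eq:fourier} with $x_k(1-x_k)$ in place of $x_k$. When $m/n\to\infty$, we have $1-x_k\to1$ uniformly in $k$, and the proof of Theorem~\ref{thm:sharp}(a) applies.

\end{document}
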